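# The Welfare Price of Near-Perfect Equality of Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

Metevier, Wei, Natesan Ramamurthy and Thomas showed that an agent dividing a resource between two groups can learn under *equality of impact* with bounded total unfairness. We determine how small this total can be made, and what it costs in welfare. We assume exact feedback, a unit budget that need not be fully spent, and unknown concave, non-decreasing, 1-Lipschitz reward and impact functions. Let $G\le 1/2$ be the tolerated disparity, and require the total violation over $T$ rounds to be at most $V$. For every fixed number of groups and all sufficiently small $V$, the minimax welfare regret is

$$\Theta\Big(\min\Big\{T,\ \frac1{G+V}+\ln\frac1V\Big\}\Big).$$

Any positive fairness budget is therefore compatible with bounded welfare regret, while $V=0$ forces regret $(1-G)T$. The lower bounds hold for randomized agents. The upper bound uses no convexity of the fair set and no lower bound on slopes.

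## 1 Introduction

An agency that distributes water or aid often learns the effects of an allocation only by making it. If it must keep the impacts on different groups close to one another, every experiment risks being unfair. It is then natural to ask how little unfairness is enough for learning.

Metevier et al. [2025] formalized this requirement as Equality of Impact (EoI), generalizing the criterion of Elzayn et al. [2019]. For two groups and exact feedback, their Theorem 3 bounds the cumulative violation by a constant. The constant is at most $2Lq$, where $q$ is the budget and $L$ bounds the slopes of the impact functions. They leave welfare regret and larger numbers of groups open.

This constant is of the same order as the largest disparity that any allocation can produce. For their algorithm, a violation of this order is unavoidable. The algorithm always spends the whole budget, and such an agent can be badly unfair in its first round. Full spending loses nothing once the functions are known, but an agent that is still learning can do much better by holding resources back.

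**Contributions.** We work with $K\ge2$ groups, exact feedback, and a known Lipschitz bound on rewards and impacts. First, we prove two lower bounds on the welfare regret of agents with total violation at most $V$ (Section 3). For fixed $K$, they have orders $1/(G+V)$ and $\ln(1/V)$, up to the horizon. Second, we design an agent that meets any budget $V>0$ with welfare regret independent of the horizon (Section 4). Finally, we show that the bounds match up to a factor polynomial in $K$, for $G\le1/2$ and small $V$ (Section 5).

As a consequence, fix $K$ and accept welfare regret $R$ uniformly over horizons. For large $R$, the least achievable violation is $e^{-\Theta(R)}$ when $G\in(0,1/2]$ is fixed, and $\Theta(1/R)$ when $G=0$.

## 2 Problem formulation

In round $t$, the agent chooses an allocation $z^t$ from

$$\mathcal A=\Big\{x\in[0,1]^K:\sum_j x_j\le1\Big\}.$$

It then observes the reward $r_j(z^t_j)$ and the impact $h_j(z^t_j)$ of each group $j$, without noise.

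**Assumption 1.** Every $r_j$ and $h_j$ belongs to the class $\mathcal M$ of concave, non-decreasing, 1-Lipschitz functions $f:[0,1]\to\mathbb R$ with $f(0)=0$.

After rescaling, this is the model of Metevier et al. with $K$ groups and a known Lipschitz bound on all functions. Some known bound on the impacts is needed, since otherwise the first nonzero allocation could be arbitrarily unfair. An *instance* is a choice of functions satisfying Assumption 1.

### 2.1 Allocative fairness

**Definition 1.** Given a known tolerance $G\in[0,1]$, the violation of $x\in\mathcal A$ is

$$g(x)=\Big(\max_j h_j(x_j)-\min_j h_j(x_j)-G\Big)_+ .$$

The allocation is *fair* if $g(x)=0$.

The fair subset of $\mathcal A$ need not be convex. For example, let $G=0$, $h_1(x)=\min\{x,1/4\}$ and $h_2(x)=x$. Then $(0,0)$ and $(3/4,1/4)$ are fair, but their midpoint is not.

### 2.2 Optimization objective

Let $u(x)=\sum_j r_j(x_j)$ be the welfare, and let $\mathrm{OPT}\le1$ be its maximum over fair allocations. Define

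$$R_{\rm fair}(T)=\sum_{t\le T}g(z^t),\qquad R_{\rm wel}(T)=\sum_{t\le T}\big(\mathrm{OPT}-u(z^t)\big).$$

A possibly randomized agent is *$V$-fair* if $\mathbb E R_{\rm fair}(T)\le V$ on every instance. We study

$$R^\star(T,G,V)=\inf_{V\text{-fair agents}}\ \sup_{\text{instances}}\ \mathbb E R_{\rm wel}(T).$$

## 3 Characterizing the cost of caution

In this section we show that an agent with a small fairness budget must withhold resources and release them slowly. The two theorems are proved in Appendix A.

Suppose that $K=2$ and that the first allocation spends the whole budget. Consider the impacts $(h_1,h_2)=(x,0)$ and $(0,x)$. The two resulting violations sum to at least $1-2G$, so the agent is not $V$-fair for any $V<1/2-G$.

An agent that starts with small allocations faces two obstacles. The first is that an impact may saturate without warning, so raising the other groups quickly is risky.

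**Theorem 1.** *For every positive integer $n\le T$,*

$$R^\star(T,G,V)\ \ge\ n\big(1-3KGn-2KV-\sqrt{2KnV}\big).$$

The second obstacle persists when $G$ is large. An impact may approach the edge of the permitted band exponentially and never reach it. At every stage, its tangent line is consistent with the data and crosses the edge almost immediately.

**Theorem 2.** *For every positive integer $n\le T$ and every $0<d\le G$,*

$$R^\star(T,G,V)\ \ge\ n\big(1-G-2nd-Ve^{2n}/d\big).$$

## 4 Strategies for small fairness budgets

Our agent first estimates the highest impact level that all groups can reach together. In each later round, it computes an optimistic allocation and modifies it to be nearly fair. The welfare lost in this modification is charged to what the round reveals. Proofs for this section are in Appendix B.

The agent takes a parameter $\varepsilon\in(0,1]$. We call the band *wide* if $G\ge\varepsilon$ and *narrow* otherwise. Set

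$$\eta=\frac{\max\{G,\varepsilon\}}{20K},\qquad J=\begin{cases}\big(\varepsilon/(20K)\big)^2&\text{wide band,}\\ \eta&\text{narrow band,}\end{cases}\qquad v=J^2,\qquad M=\ln\frac1J .$$

Then $v\le J\le\eta\le1/40$ and $M=O(\ln(K/\varepsilon))$. For a wide band, $G=20Kη$. From here on, all constants in $O(\cdot)$ are absolute.

### 4.1 Properties of secant bounds

Let $f\in\mathcal M$ be known on a finite set $S\ni0$, and let $b=\max S$. The set $S$ cuts $[0,1]$ into closed *cells*. If $b<1$, the cell $[b,1]$ is *terminal*. All other cells are *interior*. The *cell of* a point is the leftmost cell containing it.

The *slope* of an interior cell $[a,a']$ is the slope of its chord. Let $s_-$ be the slope of its left neighbor, or 1 if there is none. Let $s_+$ be the slope of its right neighbor, or 0 if that neighbor is missing or terminal.

Let $L^S_f$ be the linear interpolant of $f$ on $[0,b]$, and define

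$$U^S_f(x)=\begin{cases}\min\{f(a)+s_-(x-a),\ f(a')-s_+(a'-x)\}&\text{on an interior cell }[a,a'],\\ f(b)+x-b&\text{on the terminal cell.}\end{cases}$$

These are the secant bounds used by Metevier et al. Concavity gives $L^S_f\le f\le U^S_f$, with equality on $S$. Both bounds are non-decreasing and 1-Lipschitz.

**Lemma 1.** *Insert points into $S$ one at a time, in any order, and evaluate the bounds just before each insertion. Fix $\tau\in(0,1]$, and call a cell short if its length is at most $\tau$.*

*(a) The sum of $f(x)-L^S_f(x)$ over insertions $x$ into short interior cells is at most $\tau$.*

*(b) Suppose the cell of each point is split at most $m$ times before it becomes short. Then the sum of $U^S_f(x)-L^S_f(x)$ over insertions into short interior cells is at most $(m+4)\tau$.*

*(c) The sum of $U^S_f(x)-f(x)$ over all insertions is at most 5.*

Below, $S_j$ consists of 0 and all amounts given to group $j$ so far. We call its points *samples* and write $b_j=\max S_j$.

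### 4.2 Estimating the highest common level

Let $\lambda_{\max}=\max_{x\in\mathcal A}\min_j h_j(x_j)$, and let $e_j$ be the least point with $h_j(e_j)=\lambda_{\max}$. Then $e\in\mathcal A$.

**Algorithm 1: Warm-up**

1. *Climb.* Extend $L^{S_j}_{h_j}$ linearly beyond $b_j$, using the slope of the last interior cell (1 if there is none). Call the result $P_j$.
   - Let $p=\min_jP_j(b_j+\eta)$, attained by group $i$, and set $z_i=b_i+\eta$.
   - For $j\ne i$, let $z_j$ be the least point with $P_j(z_j)=p$.
   - If $\sum_jz_j\le1$, play $z$ and repeat Step 1.
2. *Initialize.* Let $\mu_0$ be the smallest impact in the last round played. Let $y_j$ be the largest sample with $h_j(y_j)<\mu_0$, or 0 if there is none.
3. *Refine.* Make the following pass for $d=\eta,\eta/2,\dots$, stopping after the first pass with $\xi:=(K+1)d\le v$.
   - While $\sum_jy_j+d\le1$, choose $i$ minimizing $h_i(y_i)$. Give $y_i+d$ to group $i$. Give each other group $j$ the least amount at which $L^{S_j}_{h_j}$ equals $h_i(y_i)$. Then increase $y_i$ by $d$.
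   - Subtract $d$ from each coordinate of $y$ that was increased in this pass.
4. *Extend.* For each $i$, play one round with $z_i=\min\{1,y_i+\xi\}$ and $z_j=(y_j-\xi)_+$ for $j\ne i$.
5. *Output.* Let $\hat\lambda$ be the largest value that $\min_jh_j(y_j)$ has taken. Let $\lambda_0=\min\{\hat\lambda+v,\ \min_jh_j(b_j)\}$.

**Lemma 2.** *Algorithm 1 plays $O(K/\eta+KM)$ allocations, all in $\mathcal A$, with total violation $O(\varepsilon)$. At its end, all interior cells have length at most $\eta$, and*

$$\hat\lambda\le\lambda_{\max}\le\lambda_0\le\hat\lambda+v,\qquad e_j\le b_j,\qquad h_j(b_j)\ge\lambda_0 .$$

### 4.3 Estimating an optimal allocation

After the warm-up, the agent keeps a second grid $Z_j\subseteq S_j$, initially equal to $S_j$. Cells of $Z_j$ longer than $J$ will be split only at their midpoints. In each round, put

$$\hat r_j=U^{S_j}_{r_j},\qquad U_j=U^{Z_j}_{h_j}.$$

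Let $L_j$ equal $L^{S_j}_{h_j}$ on $[0,b_j]$, and continue it linearly with slope

$$\kappa_j=\tfrac12\big(\hat\lambda+G-h_j(b_j)\big)_+ .$$

The agent solves

$$\max_{x\in\mathcal A,\ 0\le\lambda\le\lambda_0}\ \sum_j\big[\hat r_j(x_j)+(x_j-b_j)_+\big]\quad\text{subject to}\quad U_j(x_j)\ge\lambda,\quad L_j(x_j)\le\lambda+G\quad\text{for all }j. \tag{1}$$

The feasible set is compact and contains $(0,0)$, so a maximizer exists.

Beyond $b_j$, the function $L_j$ need not be a lower bound on $h_j$. Its purpose is to make any solution that enters unexplored territory leave room for exploring it. This may exclude the true optimum, and the bonus $(x_j-b_j)_+$ compensates for the exclusion.

**Lemma 3.** *The value of (1) is at least $\mathrm{OPT}$.*

### 4.4 Cautious steps

Given a target $y$ for group $j$, let $a$ be the largest sample with $a\le y$. We define a *reach* $\rho_j(y)$ and an amount $\mathrm{step}_j(y)$.

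If $y=a$, or if $y$ lies in an interior cell of $S_j$ of length at most $J$, put $\rho_j(y)=0$ and $\mathrm{step}_j(y)=y$.

Otherwise, put $\rho_j(y)=\rho=y-a$. Let $s$ be the slope of $L_j$ on the cell of $y$. Let $\sigma$ be the slope of the cell to its left, or 1 if $a=0$. Define

$$\mathrm{step}_j(y)=a+\min\Big\{\eta,\ \frac\rho2,\ \frac\rho2\cdot\frac{s+v}{\sigma+v}\Big\}.$$

In both cases, with $\rho=\rho_j(y)$ and $z=\mathrm{step}_j(y)$,

$$a\le z,\qquad \rho/2\le y-z\le\rho,\qquad y-a\le\max\{\rho,J\}. \tag{2}$$

If $\rho>0$, concavity also gives

$$h_j(z)\le h_j(a)+\sigma(z-a)\le L_j(y)+v\rho. \tag{3}$$

**Lemma 4.** *Suppose that, after the warm-up, the interior cells of $S_j$ always have length at most $\eta$. Suppose also that every step played for group $j$ has a target $y$ with $L_j(y)\le\lambda_0+G$. Then the reaches of these steps sum to at most $1/\eta+O(M)$.*

### 4.5 Algorithm

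Let $(x,\lambda)$ solve (1). Call group $j$ *high* if the largest point of $Z_j$ not exceeding $x_j$ has impact at least $\lambda$. Otherwise call it *low*.

We have $h_j(\max Z_j)\ge\lambda_0\ge\lambda$, and $U_j=h_j$ on $Z_j$. For a low group, $x_j$ therefore lies strictly inside an interior cell $[a_j,a_j']$ of $Z_j$, and

$$\lambda-\eta\le h_j(a_j)<\lambda\le h_j(a'_j)\le\lambda+\eta. \tag{4}$$

A low group is *open* if this cell is longer than $J$, and *settled* otherwise. Open groups occur only when the band is wide.

**Algorithm 2: One round after the warm-up**

1. Solve (1) and classify the groups. Let $\ell$ be the largest value of $a_j'-a_j$ among open groups, attained by group $o$. Put $\ell=0$ if no group is open.
2. **Case A.** Suppose $\ell=0$, or some high group has $\rho_j(x_j)\ge2K\ell$. Set $z_j=\mathrm{step}_j(x_j)$ for high groups, $z_j=a'_j$ for open groups, and $z_j=x_j$ for settled groups.
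3. Otherwise, set $z_o=(a_o+a'_o)/2$, $\mu=h_o(a_o)$ and $\bar x_j=\min\{x_j,b_j\}$.
   - **Case B.** If $L_j(\bar x_j)\le\lambda+G/2$ for all $j$, set $z_j=(\bar x_j-\ell)_+$ for $j\ne o$.
   - **Case C.** Otherwise, choose $i$ with $L_i(\bar x_i)>\lambda+G/2$. This group is high by (4). For each high $j$, let $y_j$ be the largest point of $[0,\bar x_j]$ with $L_j(y_j)\le\mu+G$. Subtract $K\ell$ from $y_i$. Set $z_j=\mathrm{step}_j(y_j)$ for high groups, $z_j=a'_j$ for open groups other than $o$, and $z_j=x_j$ for settled groups.
4. Play $z$ and update every $S_j$. In Cases B and C, insert $z_o$ into $Z_o$. In Cases A and C, insert $z_j$ into $Z_j$ for each settled $j$.

**Lemma 5.** *Algorithm 2 plays allocations in $\mathcal A$ and keeps all interior cells of length at most $\eta$. In Case B, $g(z)=0$. In Cases A and C, $g(z)\le\sum_j\mathrm{err}_j$, where*

$$\mathrm{err}_j=\begin{cases}0&j\text{ open},\\ (U_j-h_j)(z_j)+(h_j-L_j)(z_j)&j\text{ settled},\\ (h_j-L_j)(z_j)&j\text{ high, with a step of reach }0,\\ v\rho&j\text{ high, with a step of reach }\rho>0.\end{cases}$$

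## 5 Regret analysis

The upper bound holds on every run, and it gives no credit for rounds whose welfare exceeds $\mathrm{OPT}$. The results of this section are proved in Appendix C.

**Theorem 3.** *Let Assumption 1 hold, and let $K\ge2$, $G\in[0,1]$ and $V\in(0,1]$. Run Algorithm 1 and then repeat Algorithm 2, with $\varepsilon=V/C_0$ for a suitable absolute constant $C_0\ge1$. Then, for every $T$,*

$$R_{\rm fair}(T)\le V,\qquad \sum_{t\le T}\big(\mathrm{OPT}-u(z^t)\big)_+=O\Big(\frac{K^2}{G+V}+K^3\ln\frac KV\Big).$$

Together with Section 3, this determines the trade-off. We read $1/0$ as $\infty$.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $K\ge2$, $T\ge1$, $G\in[0,1/2]$ and $0\le V\le e^{-16}K^{-2}$,*

$$\frac cK\ \le\ \frac{R^\star(T,G,V)}{\min\big\{T,\ \frac1{G+V}+\ln\frac1V\big\}}\ \le\ CK^3 .$$

At $V=0$ we also obtain the leading constant. In the worst case, a perfectly fair agent does essentially no better than one that never hands out more than $G$ units in a round.

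**Corollary 1.** *For all $K\ge2$ and $G\in[0,1]$,*

$$(1-G)T\le R^\star(T,G,0)\le(1-G)T+5K.$$

## 6 Additional related work

Trade-offs between regret and constraint violation are well studied in online convex optimization [Mahdavi et al., 2012, Yu and Neely, 2020]. That literature assumes convex constraints and typically gradient access. Bechavod et al. [2019] give a polynomial trade-off between fairness slack and regret in classification. Aggarwal [2026] shows that, with noisy constraint values, $O(\sqrt T)$ violation forces linear regret. These two lower bounds arise from sampling noise, whereas ours hold with exact observations.

Safe optimization [Sui et al., 2015] forbids violations altogether. For monotone constraints, Losalka and Scarlett [2024] obtain sublinear regret under a positive lower bound on the growth rate of the constraint, and argue that such requirements cannot be avoided in general. Diminishing returns provide no such lower bound. Theorem 4 quantifies how an arbitrarily small violation budget can replace it in our setting. Modifying an optimistic action to make it safe is also used by Hutchinson et al. [2024], for linear constraints.

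Several of our tools are classical. Secant bounds are closely related to the Sandwich method [Rote, 1992]. Step 3 of Algorithm 1 adapts the scaled greedy method of Hochbaum [1994]. Lemma 4 builds on the observation that a Newton step on a concave function reduces either the gap or the slope geometrically [Radzik, 1992, Dadush et al., 2023]. We integrate this dichotomy over the domain because our target changes from round to round. The hidden threshold in Theorem 1 is in the spirit of lower bounds for posted pricing [Kleinberg and Leighton, 2003].

## 7 Limitations and future work

Our upper and lower bounds differ by a factor polynomial in $K$. For $V>0$, we do not identify the leading constants, even with two groups. The upper bound requires exact feedback, a known Lipschitz bound, and impacts that depend only on a group's own allocation. Program (1) reduces to finitely many linear programs, but we make no claim that it can be solved in time polynomial in $K$.

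## 8 Conclusion

With exact feedback and a known Lipschitz bound, withholding resources reduces the fairness regret of learning under EoI to any positive number while keeping welfare regret bounded. For a fixed number of groups, $G\le1/2$ and small $V$, the price over long horizons is of order $1/(G+V)+\ln(1/V)$. For $G<1$, perfect fairness costs a constant amount of welfare per round in the worst case.

## A Proofs for Section 3

In both proofs, fix a $V$-fair agent and run it with the same random seed on a base instance and on several alternatives. In each base instance $\mathrm{OPT}=1$, so every round has non-negative regret. It is therefore enough to consider the first $n$ rounds.

**Proof of Theorem 1.** In the base instance, $r_j(x)=h_j(x)=x$ for all $j$. For $\theta\in(0,1/K)$, alternative $\theta$ replaces $h_1$ by $\min\{x,\theta\}$. On the base run, define

$$g_t=g(z^t),\qquad m_0=0,\qquad m_t=\min\Big\{\frac1K,\ \max_{s\le t}z^s_1\Big\},\qquad \Delta_t=m_t-m_{t-1}.$$

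[H1] *Large advances are unfair on some alternatives.* If $m_{t-1}\le\theta<m_t$, then $t$ is the first round with $z_1^t>\theta$. The run on alternative $\theta$ therefore also plays $z^t$. Since $z_2^t\ge z_1^t-G-g_t$, its violation in that round is at least $m_t-\theta-2G-g_t$. Integrating over $\theta$ gives

$$\frac12\,\mathbb E\sum_{t\le n}(\Delta_t-2G-g_t)_+^2\le\frac VK .$$

By Cauchy–Schwarz and $\mathbb E\sum_tg_t\le V$,

$$\mathbb E\,m_n\le2Gn+V+\sqrt{2nV/K}.$$

[H2] *Small advances lose welfare.* For $t\le n$, we claim that $u(z^t)\le K(m_n+G+g_t)$. If $m_n=1/K$, this follows from $u\le1$. Otherwise $z_1^t\le m_n$, and every coordinate is at most $z_1^t+G+g_t$.

Taking expectations and using [H1], each of the first $n$ rounds has expected welfare at most $3KGn+2KV+\sqrt{2KnV}$. ∎

**Proof of Theorem 2.** Let $r_1(x)=x$, and let $r_j=h_j=0$ for $j\ge2$. Put $\theta_k=G+(k-1)d$. In the base instance,

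$$h_1(x)=\begin{cases}x&x\le\theta_0,\\ G-d\,e^{-(x-\theta_0)/d}&x\ge\theta_0.\end{cases}$$

This function lies in $\mathcal M$ and stays below $G$. Every allocation is fair, so $\mathrm{OPT}=1$.

Alternative $k$ agrees with $h_1$ up to $\theta_k$. It then follows the tangent line $G+e^{-k}(x-\theta_{k+1})$, and so also lies in $\mathcal M$.

[H1] *Jumps are unlikely.* Let $E_k$ be the event that group 1 receives more than $\theta_k$ in one of the first $n$ rounds, and receives at least $\theta_{k+2}$ in the first such round. This event is the same on the base run and on alternative $k$. On the alternative, it causes violation at least $de^{-k}$. Hence $\Pr(E_k)\le Ve^k/d$, and

$$\Pr(E_0\cup E_2\cup\dots\cup E_{2n-2})\le Ve^{2n}/d .$$

[H2] *Without jumps, welfare stays low.* Outside this union, induction on $t\le n$ shows that group 1 receives at most $\theta_{2t}$ in each of the first $t$ rounds. Each of the first $n$ rounds then has welfare at most $G+2nd$. On the union, welfare is at most 1. Taking expectations proves the theorem. ∎

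## B Proofs for Section 4

**Proof of Lemma 1.** Let $c(\sigma)$ be the measure of $\{x:f'(x)>\sigma\}$. Since $f'$ is non-increasing with values in $[0,1]$,

$$f(x)=\int_0^1\min\{x,c(\sigma)\}\,d\sigma .$$

For an insertion $x$ into a cell $[a,a']$, write $\delta=\min\{x-a,\ a'-x\}$.

(a) The interpolation error of $\min\{\cdot,c\}$ at $x$ is zero unless $c\in(a,a')$, and it is at most $\delta$. When $c\in(a,a')$, the insertion shortens the cell of $c$ by at least $\delta$. These errors therefore sum to at most $\tau$ over short cells. Now integrate over $\sigma$.

(b) On an interior cell, $U^S_f(x)-L^S_f(x)\le\delta(s_--s_+)$. If $s_+<\sigma<s_-$, then the cell of $c(\sigma)$ is $[a,a']$ or one of its neighbors. So it suffices to fix $c$ and bound the sum of $\delta$ over insertions into short cells among these three: the cell $I$ of $c$ and its neighbors $I_-$ and $I_+$.

Write $\|I\|=\min\{|I|,\tau\}$, with value 0 for a missing cell, and put

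$$\Phi=2\|I\|+\|I_-\|+\|I_+\|\in[0,4\tau].$$

- Splitting a neighbor never increases $\Phi$. If the neighbor is short, $\Phi$ falls by at least $\delta$.
- Splitting a short $I$ removes from it a piece of length at least $\delta$, and this piece replaces a neighbor. Again $\Phi$ falls by at least $\delta$.
- Splitting an $I$ that is not short raises $\Phi$ by at most $\tau$. This happens at most $m$ times.

Other insertions leave $\Phi$ unchanged. The sum of $\delta$ is thus at most $(m+4)\tau$. Now integrate over $\sigma$.

(c) For interior cells, apply (b) with $\tau=1$ and $m=0$. An insertion into the terminal cell contributes at most the increase in $\max S$, and these increases sum to at most 1. ∎

**Proof of Lemma 2.** No round increases any $b_j$ by more than $\eta$. Hence all interior cells have length at most $\eta$, and

$$|P_j-h_j|\le\eta\quad\text{on }[0,\min\{1,b_j+\eta\}].$$

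[H1] *The climb ends near $\lambda_{\max}$.* The first proposal $(\eta,\dots,\eta)$ is played. Each round increases some $b_j$ by $\eta$, so the climb lasts at most $K/\eta$ rounds.

Let $p'$ be the level of the last proposal played, and $p$ the level of the rejected proposal $z$. Then $\mu_0\ge p'-\eta$. Linear extrapolation overestimates a concave function, so the group attaining $p'$ now has $h_i(b_i)\le p'$. This gives $p\le p'+\eta$.

Since $\sum_jz_j>1\ge\sum_je_j$, some group has $e_j<z_j$. For this group, $\lambda_{\max}\le P_j(e_j)+\eta\le p+\eta$. Altogether,

$$\mu_0\le\lambda_{\max}\le\mu_0+3\eta.$$

Step 2 therefore produces $y\le e$ with $h_j(y_j)\ge\lambda_{\max}-4\eta$ for all $j$.

[H2] *Invariants of the refinement.* The vector $y$ always lies in $\mathcal A$, consists of samples, and dominates its initial value. A coordinate is increased only when its impact is the smallest, and hence at most $\lambda_{\max}$. So all impacts at $y$ lie in $[\lambda_{\max}-4\eta,\ \lambda_{\max}+\eta]$, and they are at most $\lambda_{\max}$ at the end of each pass.

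After a pass, $\sum_jy_j>1-(K+1)d$. The first pass has at most $1/\eta$ rounds. Each of the $O(M)$ later passes has at most $2(K+1)$ rounds. This gives the stated number of rounds.

Allocations in Step 3 are feasible because each $j\ne i$ receives at most $y_j$. In Step 4, either some $j\neq i$ gives up $\xi$, or all groups other than $i$ receive 0. These allocations are feasible too.

[H3] *Accuracy.* We show that $e_j\le b_j$ for all $j$ and that $\lambda_{\max}\le\hat\lambda+v$. Both claims are immediate if $\min_jh_j(y_j)$ ever equals $\lambda_{\max}$.

Otherwise, a coordinate is increased only while it is below $e_j$, so the final $y$ satisfies $y\le e$. Then $\sum_j(e_j-y_j)\le\xi$. Step 4 gives $b_j\ge e_j$, and the Lipschitz property gives $\hat\lambda\ge\lambda_{\max}-\xi$.

Since $y\in\mathcal A$, we also have $\hat\lambda\le\lambda_{\max}$. The remaining inequalities follow from the definition of $\lambda_0$.

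[H4] *Violation.* The disparity of a round is at most $2\eta$ in Step 1, $\eta$ in Step 3, and $6\eta$ in Step 4. For a wide band, there is therefore no violation.

For a narrow band, we sum the disparities. In Step 1, a round has disparity at most $2\sum_j|P_j(z_j)-h_j(z_j)|$. Interpolation errors total at most $\eta$ per group, by Lemma 1(a). An extrapolation error is at most $\eta$ times the resulting decrease in the slope of the last interior cell. That slope never increases, so these errors also total at most $\eta$ per group.

In Step 3, a round has disparity at most $h_i(y_i+d)-h_i(y_i)$ plus interpolation errors, which Lemma 1(a) again bounds. By [H2], the increments total at most $5K\eta$ in the first pass and at most $2(K+1)\eta$ afterwards. Step 4 contributes at most $6K\eta$. The total is $O(K\eta)=O(\varepsilon)$. ∎

**Proof of Lemma 3.** Let $x^\star$ be an optimal fair allocation. Define

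$$\lambda^\star=\min_jh_j(x_j^\star),\qquad w=\sum_j(x^\star_j-b_j)_+,\qquad\theta=\frac w2,\qquad\lambda'=(1-\theta)\lambda^\star+\theta\lambda_{\max}.$$

Then $\lambda^\star\le\lambda'\le\lambda_{\max}\le\lambda_0$. Let $\varphi_j\le e_j\le b_j$ be the least point with $h_j(\varphi_j)=\lambda'$, and put

$$x'_j=\max\{(1-\theta)x_j^\star,\ \varphi_j\}.$$

[H1] *The pair $(x',\lambda')$ is feasible.* By concavity, $\varphi_j\le(1-\theta)x_j^\star+\theta e_j$. Hence $x'\le(1-\theta)x^\star+\theta e$, and $x'\in\mathcal A$.

We also have $\lambda'\le h_j(x'_j)\le\lambda'+G$. This proves the constraint on $U_j$, and it proves the constraint on $L_j$ when $x'_j\le b_j$.

Suppose instead that $x'_j>b_j$. Then $x_j^\star\ge x'_j$, so $x'_j-b_j\le w$ and $\gamma:=\lambda^\star+G-h_j(b_j)\ge0$. Since $\hat\lambda\le\lambda_{\max}$, we have $2\kappa_j\le\gamma+\lambda_{\max}-\lambda^\star$. Therefore

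$$L_j(x'_j)\le h_j(b_j)+\theta(\gamma+\lambda_{\max}-\lambda^\star)\le\lambda'+G .$$

[H2] *Its value is at least $\mathrm{OPT}$.* Passing from $x^\star$ to $x'$ lowers the coordinates by at most $\theta$ in total. Thus $\sum_j\hat r_j(x'_j)\ge\mathrm{OPT}-\theta$, and the bonus is at least $w-\theta=\theta$. ∎

**Proof of Lemma 4.** Drop the index $j$ and let $\tilde h(x)=h(x)+vx$. For a point $x$, define two quantities:

- $\sigma(x)$ is the slope of the cell to the left of the cell of $x$, or 1 if there is none.
- $W(x)$ is the increment of $\tilde h$ over the cell of $x$.

No insertion increases $W(x)$. No insertion increases $\sigma(x)$ either, because $h$ is concave and the endpoints of the left neighbor only move to the right.

Consider a step from $a$ to $z$ with target $y$ and reach $\rho>0$. Let $s'$ be the slope of the chord of $h$ on $[a,z]$.

[H1] *Steps with $s'+v\le(\sigma+v)/2$.* Such a step at least halves $\sigma(x)+v$ for all $x\in(z,y)$, an interval of length at least $\rho/2$. For each $x$, this can happen at most $\log_2(2/v)$ times. The reaches of these steps sum to at most $2\log_2(2/v)$.

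Every remaining step satisfies

$$\tilde h(z)-\tilde h(a)\ge(\sigma+v)(z-a)/2. \tag{5}$$

[H2] *Remaining steps in an interior cell $[a,a']$.* Let $\beta=a'-a\in(J,\eta]$. Here $s\le\sigma$ and $\rho\le\eta$, so

$$z-a=\frac\rho2\cdot\frac{s+v}{\sigma+v}.$$

By (5), $\tilde h$ gains at least $(s+v)\rho/4$ on $[a,z]$. Its gain on the whole cell is $(s+v)\beta$.

For $x\in(z,a')$, the step therefore multiplies $W(x)$ by at most $1-\rho/(4\beta)$. This interval has length at least $\beta/2$, so the new value of $W(x)$ still exceeds $vJ/2$. Hence the potential

$$\int_0^1\ln\max\{W(x),\ vJ/2\}\,dx$$

falls by at least $\rho/8$. The potential never increases, and $W\le2$. The reaches of these steps sum to at most $8\ln(4/(vJ))$.

[H3] *Remaining steps in the terminal cell.* Here $a=b$ and $s=\kappa$. Steps with $z-a=\eta$ occur at most $1/\eta$ times, each with reach at most 1. Steps with $z-a=\rho/2$ have total reach at most 2.

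In every other step, (5) shows that $\tilde h(b)$ increases by at least $(\kappa+v)\rho/4$. Consider the non-increasing quantity

$$\Gamma=\lambda_0+G+3v-\tilde h(b).$$

Lemma 2 gives $\Gamma\le2$ and $\Gamma\le2\kappa+4v\le4(\kappa+v)$. By (3) and the assumption on targets, $\Gamma\ge v$ after the step. The step thus multiplies $\Gamma$ by at most $1-\rho/16$. The reaches of these steps sum to at most $16\ln(2/v)$.

Adding these bounds and using $v=J^2$ proves the lemma. ∎

**Proof of Lemma 5.** Only a cautious step can exceed $b_j$, and it does so by at most $\eta$. Interior cells therefore keep length at most $\eta$. In particular, $h_j\le L_j+\eta$ on $[0,b_j]$. Recall also that $G=20K\eta$ whenever some group is open, and that $\ell\le\eta$.

[H1] *Case B.* Group $o$ receives at most $x_o+\ell$. Either some other group gives up at least $\ell$, or all other groups receive 0. Hence $z\in\mathcal A$.

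For every $j$, we have $\lambda-\eta\le h_j(\bar x_j)\le\lambda+G/2+\eta$. Together with (4), this puts all impacts at $z$ in $[\lambda-2\eta,\ \lambda+G/2+\eta]$. This interval has length at most $G$.

[H2] *Feasibility in Cases A and C.* Only open groups receive more than $x_j$, and together they gain at most $K\ell$. In Case A with $\ell>0$, some high group gives up at least $K\ell$, by (2).

In Case C, group $i$ gives up at least $K\ell$. Its target remains non-negative because, before the subtraction,

$$y_i\ge L_i(y_i)\ge\mu+G/2\ge K\ell.$$

[H3] *Impacts in Cases A and C.* In Case A, put $\mu=\lambda$ and $y_j=x_j$. In both cases $\lambda-\eta\le\mu\le\lambda$. We show that $h_j(z_j)$ is within $\mathrm{err}_j$ of the interval $[\mu,\mu+G]$, which proves the lemma.

- *Open groups.* By (4), the impact lies in $[\mu,\mu+2\eta]$. This includes group $o$.
- *Settled groups.* From $U_j(x_j)\ge\lambda$, the impact is at least $\mu-(U_j-h_j)(x_j)$. In Case A, the constraint on $L_j$ bounds it above by $\mu+G+(h_j-L_j)(x_j)$. In Case C, (4) bounds it above by $\mu+2\eta$.
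- *High groups, upper bound.* We have $L_j(y_j)\le\mu+G$. The bound is immediate if the reach is zero, and follows from (3) otherwise.
- *High groups, lower bound.* By (2), it suffices to show that the largest sample not exceeding $y_j$ has impact at least $\mu$. If $y_j$ equals $x_j$ or $\bar x_j$, this holds because $j$ is high. Otherwise we are in Case C, with $L_j(y_j)\ge\mu+G/2-K\eta$. That sample then has impact at least $\mu+G/2-(K+1)\eta\ge\mu$. ∎

## C Proofs for Section 5

**Proof of Theorem 3.** The warm-up is covered by Lemma 2, since each of its rounds has welfare regret at most 1. We consider the later rounds. Every step played has a target with $L_j(y)\le\lambda+G\le\lambda_0+G$. By Lemma 5, Lemma 4 therefore applies.

[H1] *Fairness regret.* Fix a group and sum the terms of Lemma 5.

- Each nonzero term $h_j-L_j$ comes with an insertion into an interior cell of $S_j$ of length at most $J$. By Lemma 1(a), these terms total at most $J$.
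- Each term $U_j-h_j$ comes with an insertion into an interior cell of $Z_j$ of length at most $J$. By Lemma 1(b), these terms total at most $(m+4)J$. For a narrow band we may take $m=0$. For a wide band we may take $m=\lceil\log_2(1/J)\rceil$, because longer cells of $Z_j$ are only bisected.
- By Lemma 4, the terms $v\rho$ total at most $J^2(1/\eta+O(M))=O(J)$.

The total violation is $O(KJ)$ for a narrow band and $O(KJM)=O(K\sqrt J)$ for a wide band. Both are $O(\varepsilon)$. A large enough absolute constant $C_0$ therefore gives $R_{\rm fair}(T)\le V$.

[H2] *Decomposing the welfare regret.* Each $\hat r_j$ is non-decreasing and 1-Lipschitz. Lemma 3 thus gives

$$\big(\mathrm{OPT}-u(z)\big)_+\le\sum_j(\hat r_j-r_j)(z_j)+D,\qquad D=\sum_j\big[(x_j-z_j)_++(x_j-b_j)_+\big].$$

By Lemma 1(c), the first sum totals at most $5K$ over all rounds.

If $x_j>b_j$, then $j$ is high and $x_j-b_j=\rho_j(x_j)$. In Case A, $D$ is therefore at most twice the total reach of the steps played. In Cases B and C, every high group has $\rho_j(x_j)<2K\ell$. In Case B, this gives $D=O(K^2\ell)$.

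[H3] *The loss in Case C.* Lowering the band from $\lambda$ to $\mu$ may take a large amount from a group whose impact is nearly flat. To account for this, define the non-decreasing functions

$$\psi_{jo}(t)=\max\{x\in[0,1]:h_j(x)\le h_o(t)+G\}.$$

These functions depend only on the instance.

Fix a high group $j$, and let $a$ be its largest sample not exceeding $x_j$. By (2) and $\ell>J$, we have $x_j-a\le2K\ell$. By (4),

$$h_j(a)\le L_j(x_j)\le\lambda+G\le h_o(a'_o)+G,$$

so $a\le\psi_{jo}(a'_o)$.

Since $L_j\le h_j$ on $[0,b_j]$ and $a\le\bar x_j$, the target satisfies $y_j\ge\min\{a,\psi_{jo}(a_o)\}-K\ell$. Consequently,

$$x_j-z_j\le\rho_j(y_j)+3K\ell+\psi_{jo}(a'_o)-\psi_{jo}(a_o).$$

Low groups contribute at most $\ell$ in total. Therefore

$$D\le\sum_{j\text{ high}}\rho_j(y_j)+O(K^2\ell)+\sum_j\big[\psi_{jo}(a'_o)-\psi_{jo}(a_o)\big].$$

[H4] *Summing over bisections.* Fix a group $o$. Each round of Case B or C that selects $o$ bisects a cell of $Z_o$. This cell arose from an initial cell through fewer than $\log_2(1/J)$ bisections, and it is bisected only once.

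Cells of the same depth have disjoint interiors. At each depth, their lengths sum to at most 1, and so do the increments of each $\psi_{jo}$ across them. Sum over the $O(M)$ depths and over $o$. The terms $O(K^2\ell)$ total $O(K^3M)$, and the increments total $O(K^2M)$.

By Lemma 4, all reaches together total $O(K/\eta+KM)$. Including the warm-up, the welfare regret is $O(K/\eta+K^3M)$. Substituting $\eta$, $M$ and $\varepsilon=V/C_0$ proves the theorem. ∎

**Proof of Corollary 1.** For $G>0$, apply Theorem 2 with $V=0$ and $n=T$, and let $d\to0$. For $G=0$, apply Theorem 1 with $n=T$. This gives the lower bound.

For the upper bound, maximize $\sum_j\hat r_j(x_j)$ in each round over allocations of total at most $G$. All such allocations are fair. By concavity, one of them has welfare at least $G\cdot\mathrm{OPT}\ge\mathrm{OPT}-(1-G)$. By Lemma 1(c), the regret against this allocation is at most $5K$. ∎

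**Proof of Theorem 4.** Playing 0 in every round gives $R^\star\le T$. For $V=0$, Corollary 1 then proves the theorem. Assume $V>0$, and write

$$A=\frac1{G+V},\qquad B=\ln\frac1V\ge16.$$

Since $\ln(K/V)\le3B/2$, Theorem 3 completes the upper bound. For the lower bound, we use two estimates.

[H1] *If $A\ge20K$, then $R^\star\ge\min\{T,A\}/(80K)$.* Apply Theorem 1 with $n=\min\{T,\lfloor A/(20K)\rfloor\}$. Then $3KGn+2KV\le3/20$ and $\sqrt{2KnV}\le1/\sqrt{10}$. Hence $R^\star\ge n/2$.

[H2] *If $G\ge\sqrt V$, then $R^\star\ge\min\{T,B\}/64$.* Apply Theorem 2 with $d=\sqrt V$ and $n=\min\{T,\lfloor B/8\rfloor\}$. Then

$$2nd+\frac{Ve^{2n}}d\le\frac B4e^{-B/2}+e^{-B/4}\le\frac14 .$$

Since $G\le1/2$, this gives $R^\star\ge n/4$.

If $G<\sqrt V$, then $A\ge1/(2\sqrt V)\ge\max\{20K,B\}$, and [H1] suffices. If $G\ge\sqrt V$ and $A\ge20K$, take the larger of the bounds in [H1] and [H2]. In the remaining case, $G\ge\sqrt V$ and $A<20K\le2KB$, so [H2] suffices. In every case, $R^\star\ge(c/K)\min\{T,A+B\}$ for an absolute constant $c>0$. ∎
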